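# Finite-Element Least Squares with a Suitable Residual Norm Converges on All Quasi-Uniform Meshes Exactly for Linear Problems of Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a bounded, one-to-one linear operator from $L^2$ of a polytope into a Hilbert space. Let $Ax=b$ be solved by minimizing the residual, with no penalty term, over Lagrange finite-element spaces. We determine the operators for which some mesh-independent residual norm, dominated by the given one, makes this method converge for all exact data on all quasi-uniform meshes. They are the operators of finite order, meaning that functions concentrated at frequencies below $\lambda$ are damped by at most a power of $\lambda$. For every other operator, in particular every operator without Hölder stability, the method diverges for a generic solution on some nested sequence of almost uniform meshes. On an interval, it suffices to move the nodes of uniform meshes by less than a quarter of a cell. For step functions, the constant $1/4$ is sharp.

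**Key Words.** Ill-posed problems, least squares, finite elements, regularization by discretization, Hölder stability, nonconvergence.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polytope, let $\mathfrak X=L^2(\Omega)$, and let $A$ be a bounded, one-to-one linear operator from $\mathfrak X$ into a Hilbert space $\mathfrak Y$. Scalars are real. The simplest way to estimate $x^*$ from data $b\approx Ax^*$ is to choose a finite-dimensional subspace $X\subset\mathfrak X$ and to

$$\text{minimize }\|Az-b\|\text{ over } z\in X. \tag{1}$$

Seidman (Ref. 1) showed that the minimizers may be unbounded as $X$ increases, even when $b=Ax^*$. His subspaces were built from the singular vectors of $A$, or else $A$ was built from the subspaces. He left open whether the natural subspaces of numerical practice are safe.

They are safe when $\|Ax\|$ is equivalent to a negative Sobolev norm, and for certain kernels of finite smoothness, by results of Natterer (Refs. 2, 3) and Richter (Ref. 4). For a general operator, convergence for all $x^*$ along a dense increasing sequence of subspaces is equivalent to uniform boundedness of the projections taking $x^*$ to the minimizers. Vainikko and Hämarik (Ref. 5) gave a useful form of this condition. Kindermann (Ref. 6) unified the known forms, and Ref. 7 treats Banach spaces. These criteria must be checked anew for each operator and each sequence of subspaces. Our aim is to identify the operators that finite elements can handle, assuming no compactness, translation invariance, or other structure.

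An *element type* means either discontinuous piecewise polynomials of degree at most $r\ge0$, or continuous ones of degree at most $r\ge 1$. No boundary conditions are imposed. We write $X(\mathcal T)$ for the resulting space on a conforming triangulation $\mathcal T$, and $h$ for the largest diameter of its simplices. A family of triangulations is *quasi-uniform* if every simplex contains a ball of radius $ch$, with $c>0$ fixed.

We also allow the residual to be measured differently. A *residual norm* is any norm on $A\mathfrak X$, Hilbertian or not, that satisfies $\|y\|_\circ\le K\|y\|$ and does not depend on the mesh. Problem (1) then becomes

$$\text{minimize }\|Az-b\|_\circ\text{ over } z\in X(\mathcal T). \tag{2}$$

Throughout, $K$ denotes a constant that may change from line to line.

Let $\Lambda=(I-\Delta)^{1/2}$, with Dirichlet boundary conditions, and let $E_\lambda$ be its spectral projection for $[0,\lambda]$. We say that $A$ *has order* $s>0$ if, for some $K_0\ge1$,

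$$\|x\|\le K_0\big(\lambda^s\|Ax\|+\|x-E_\lambda x\|\big)\qquad\text{for all } x\in\mathfrak X,\ \lambda\ge1 . \tag{3}$$

It has *finite order* if this holds for some $s$. Condition (3) bounds $A$ from below only. It holds, for instance, if $\|Ax\|\ge c\|\Lambda^{-s}x\|$. Taking $\lambda=2K_0\|x\|_{H^1}/\|x\|$ shows that it implies the Hölder stability estimate

$$\|x\|\le K\|Ax\|^{1/(1+s)}\|x\|_{H^1}^{s/(1+s)},\qquad x\in H^1_0(\Omega). \tag{4}$$

If $A$ is compact, then (3) and Weyl's law also show that its $n$th singular value is at least $cn^{-s/d}$.

We prove three results.

(i) Suppose that $A$ does not have finite order. For every residual norm and every element type, there is a nested sequence of almost uniform meshes on which the solutions of (2), with exact data, are unbounded for all $x^*$ in a dense $G_\delta$ set (Theorem 2.1).

(ii) Suppose that $A$ has order $s$. There is a single bounded weight $W$ such that minimizing $\|W(Az-b)\|$ is quasi-optimal for every element type and every quasi-uniform family of meshes. Errors in the data are amplified by $O(h^{-s})$ (Theorem 3.1).

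(iii) On an interval, the meshes in (i) can be obtained by moving the nodes of uniform meshes by less than $1/4$ of a cell. For step functions, $1/4$ cannot be replaced by a smaller constant (Theorem 4.1).

By (i), finite elements are unsafe for the backward heat equation, for limited-angle tomography, and for every compact one-to-one operator whose singular values decay faster than all powers.

## 2. Nonconvergence on Almost Uniform Meshes

We first describe the meshes. Call a triangulation $\mathcal T$ *ordered* if the vertices of each simplex are ordered, consistently on common faces. Any numbering of the vertices provides such an order. On a simplex $[v_0,\dots,v_d]$, give the point $v_0+\sum_i u_i(v_i-v_{i-1})$ the coordinates

$$u\in\Sigma:=\{1\ge u_1\ge\dots\ge u_d\ge0\}.$$

On a face, these are the coordinates of that face, with some repeated and with some 0's and 1's added.

A partition $\tau=\{0=t_0<\dots<t_n=1\}$, used on every axis, cuts the unit cube into boxes $a+D[0,1]^d$, with $D$ diagonal. Cut each box into the $d!$ simplices $a+D\Pi\Sigma$, where $\Pi$ runs over the permutation matrices. Those lying in $\Sigma$ triangulate $\Sigma$.

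The simplices so obtained, and their faces, are spanned by the coordinatewise increasing chains of grid points lying in one box. This description restricts consistently to the faces of $\Sigma$. Applying it in every simplex of $\mathcal T$ therefore gives a conforming refinement $\mathcal T(\tau)$, ordered by increasing coordinates. For the uniform partition with $n$ cells, this is Freudenthal's subdivision (Ref. 8), which we denote by $\mathcal T_n$. One has $(\mathcal T_m)_n=\mathcal T_{mn}$.

The standard estimate $\operatorname{dist}(\phi,X(\mathcal T))\le Kh\|\phi\|_{H^1}$ (Ref. 9) gives, on any quasi-uniform family,

$$\operatorname{dist}(x,X(\mathcal T))\le\|x-E_\lambda x\|+K\lambda h\|x\|. \tag{5}$$

Consequently, $A$ has order $s$ whenever, for some $\mathcal T$ and $M$,

$$\|x\|\le K\big(N^s\|Ax\|+\operatorname{dist}(x,X(\mathcal T_N))\big),\qquad x\in\mathfrak X,\quad N=M,2M,4M,\dots \tag{6}$$

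Indeed, take $N$ comparable to a large multiple of $\lambda$, insert (5), and absorb its last term on the left.

**Theorem 2.1.** Suppose that $A$ does not have finite order. Fix a residual norm, an element type, an ordered triangulation $\mathcal T$ of $\Omega$, and $0<\varepsilon<1$. Then there are nested refinements $\mathcal T^1,\mathcal T^2,\dots$ of $\mathcal T$ and integers $N_k\to\infty$ with the following properties.

(a) In the coordinates of $\mathcal T$, every simplex of $\mathcal T^k$ has the form $a+N_k^{-1}D\Pi\Sigma$, where $D$ is diagonal with entries in $[1-\varepsilon,1+\varepsilon]$. In particular, the sequence is quasi-uniform.

(b) For all $x^*$ in a dense $G_\delta$ subset of $\mathfrak X$, every sequence of solutions $x_k\in X(\mathcal T^k)$ of (2), with $b=Ax^*$, is unbounded.

If $\mathcal T$ is the single interval $[0,1]$, one can also arrange that $\mathcal T^k$ has $N_k$ cells and that its nodes satisfy $|N_kt_i-i|<1/4$.

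The proof uses two lemmas. In both, $\mathcal T$ is an arbitrary ordered triangulation, and $X(\tau)$ stands for $X(\mathcal T(\tau))$. It is essential that their constants do not depend on $\mathcal T$.

Call a partition with $n$ cells *regular* if all cell lengths lie in $[1/(2n),2/n]$. For a closed interval $V\subset(0,1)$, let $\widehat V$ be the set of points of $\overline\Omega$ having at least one coordinate in $V$. This is unambiguous on common faces. Write $\|x\|_V$ for the norm in $L^2(\widehat V)$, and $3V$, $5V$ for the concentric dilates of $V$.

**Lemma 2.1.** There is $\kappa\ge1$, depending only on $d$ and $r$, such that the following hold for every regular partition $\tau$ with $n$ cells.

(a) If $\tau'$ is regular with $n$ cells and $|t_i-t_i'|\le\delta/n$ for all $i$, where $\delta<1/2$, then

$$\operatorname{dist}(z,X(\tau'))\le\kappa\delta^{1/2}\|z\|\qquad\text{for } z\in X(\tau).$$

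(b) Let $V$ have length at least $4/n$, with $5V\subset(0,1)$, and let $z\in X(\tau)$. There is $e\in X(\tau)$ that equals $z$ on $\widehat V$, vanishes outside $\widehat{3V}$, and satisfies

$$\|e\|\le\kappa\|z\|,\qquad \|e\|_{3U}\le\kappa\|z\|_{5U}.$$

Here $U$ is any interval satisfying the same conditions as $V$.

(c) Let $\tau'$ be a partition having the same cells as $\tau$, apart from cells contained in an interval $V$. Then every $z\in X(\tau)$ vanishing on $\widehat V$ belongs to $X(\tau')$.

**Proof.** (a) Apply to each coordinate the piecewise affine map taking $t_i'$ to $t_i$. This defines a homeomorphism $\Psi$ of $\overline\Omega$ that maps the simplices of $\mathcal T(\tau')$ affinely onto those of $\mathcal T(\tau)$. Hence $z\circ\Psi\in X(\tau')$. No coordinate is moved by more than $\delta/n$.

It suffices to estimate $z\circ\Psi-z$ within one simplex of $\mathcal T$, in the coordinates $u$. For a small simplex $S$, let $\mu_S$ be the supremum of $|z|$ over the small simplices whose boxes meet the box of $S$. Equivalence of norms on polynomials gives $\sum_S|S|\mu_S^2\le K\|z\|^2$.

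The points of $S$ within $\delta/n$ of $\partial S$, in the maximum norm, have measure at most $K\delta|S|$. At these points, $|z\circ\Psi-z|\le2\mu_S$. The other points of $S$ are mapped into $S$, and there Markov's inequality gives $|z\circ\Psi-z|\le K\delta\mu_S$. Squaring and integrating proves (a).

(b) Expand $z$ in the nodal basis. Let $e$ be the sum of those terms that are not identically zero on some simplex meeting $\widehat V$. Then $e=z$ on $\widehat V$, and $e$ is supported in those simplices and their neighbors. Each coordinate varies by at most $2/n$ on a simplex, so this support lies in $\widehat{3V}$.

By affine invariance, $\|e\|_{L^2(S)}\le\kappa\|z\|_{L^2(S)}$ on every simplex $S$. Both bounds follow, since a simplex meeting $\widehat{3U}$ lies in $\widehat{5U}$.

(c) A simplex of $\mathcal T(\tau')$ either lies in $\widehat V$ or is also a simplex of $\mathcal T(\tau)$. ∎

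For $0<\varepsilon\le1/2$, call a partition with $n\ge2$ cells *$\varepsilon$-admissible* if its nodes are rational and

$$|nt_i-i|<1/4,\qquad |n(t_i-t_{i-1})-1|\le\varepsilon\qquad\text{for all } i. \tag{7}$$

Put

$$\nu(\mathcal T):=\max\{\|z\|/\|Az\|_\circ:\ 0\ne z\in X(\mathcal T)\}.$$

**Lemma 2.2.** Let $C\ge1$. Suppose that, for every $\varepsilon$-admissible $\tau$ and every $x\in\mathfrak X$, there is $z\in X(\tau)$ with

$$\|Az\|_\circ\le2\|Ax\|_\circ,\qquad\|x-z\|\le C\operatorname{dist}(x,X(\tau)). \tag{8}$$

Then there are integers $J$ and $M$, depending only on $C,\varepsilon,d,r$, such that

$$\nu(\mathcal T_{n+1})\le4^J\nu(\mathcal T_n)\qquad\text{for all } n\ge M.$$

**Proof.** We take a function that $A$ nearly annihilates and carry it from $\mathcal T_{n+1}$ to $\mathcal T_n$ through $J$ small changes of mesh. By averaging, we keep it nearly zero on a slab, inside which a node can be removed.

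Put $\eta=1/(4C)$. Choose integers

$$J\ge2\kappa^2/\eta^2\ \text{ with $J$ odd},\qquad p\ge32\kappa^2/\eta^2,\qquad L\ge3/\varepsilon .$$

Put $\beta=1/(5dp^2)$, and choose $M$ so that $\beta^{1+Jp}/J\ge(L+3)/M$. Fix $n\ge M$. Let $V^*$ be the interval of length $1/J$ centered at $1/2$. Every interval selected below lies in $V^*$ and has length at least $\beta^{1+Jp}/J$, hence at least $(L+3)/n$.

*Step 1. The partitions.* For $n'\in\{n,n+1\}$, rational $\rho\in[n,n+1]$, and an integer $0\le k\le n-L$, let $\tau(\rho,n',k)$ have the nodes

$$t_i=g_i+\frac{i-n'g_i}{\rho},\qquad g_i=\min\Big\{1,\max\Big\{0,\frac{i-k}{L}\Big\}\Big\},\qquad 0\le i\le n'. \tag{9}$$

Thus $t_i=i/\rho$ for $i\le k$, and $t_i=1-(n'-i)/\rho$ for $i\ge k+L$. Call $[t_k,t_{k+L}]$ the *joint*. Cells outside the joint have length $1/\rho$, and cells inside it have length $(1+(\rho-n')/L)/\rho$. Hence $n'$ times any cell length differs from 1 by at most $3/L\le\varepsilon$, and the partition is regular. It is uniform when $\rho=n'$.

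Say that $k$ *fits* an interval $V$ if $[k/(n+1),(k+L+1)/n]\subset V$. The joint then lies in $V$ for all $\rho$ and both values of $n'$. Every interval $V\subset V^*$ of length at least $(L+3)/n$ has a fitting $k$.

Put $\rho_j=n+1-j/J$ for $0\le j\le J$, and let $n_j$ be the integer nearest to $\rho_j$. Since $J$ is odd, $|n_j-\rho_j|\le1/2-1/(2J)$. By (9),

$$n't_i-i=(n'-\rho)(t_i-g_i).$$

If $k$ fits $V^*$, then $|t_i-g_i|\le1/2+1/(2J)$. The product of these two bounds is less than $1/4$, so $\tau(\rho_j,n_j,k)$ is $\varepsilon$-admissible.

For $k$ fitting $V$, define

$$Z(\rho,V):=\{z\in X(\tau(\rho,n',k)):\ z=0\text{ on }\widehat V\}.$$

By Lemma 2.1(c), this space depends neither on $k$ nor on $n'$. It increases when $V$ decreases.

*Step 2. Selecting a slab.* Given $z\in\mathfrak X$ and an interval $U\subset V^*$, there is an interval $U'$ with

$$|U'|=\beta|U|,\qquad5U'\subset U,\qquad\|z\|_{5U'}\le\|z\|/p. \tag{10}$$

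To see this, divide $U$ into $dp^2$ equal parts. Almost every point lies in at most $d$ of their slabs. One part therefore carries at most $\|z\|^2/p^2$ of the squared norm, and we take $U'$ to be its middle fifth.

*Step 3. The induction.* For $0\le j\le J$, we construct a unit vector $x_j\in\mathfrak X$ and an interval $V_j$ of length $\beta^{1+jp}/J$, with $5V_j\subset V^*$, such that

$$\|Ax_j\|_\circ\le4^j/\nu(\mathcal T_{n+1}),\qquad\operatorname{dist}(x_j,Z(\rho_j,V_j))\le\eta. \tag{11}$$

Let $x_0\in X(\mathcal T_{n+1})$ be a unit vector attaining $\nu(\mathcal T_{n+1})$. Obtain $V_0$ by applying (10) to $x_0$ and $V^*$. Lemma 2.1(b) gives $e$ with $x_0-e\in Z(\rho_0,V_0)$ and

$$\|e\|=\|e\|_{3V_0}\le\kappa/p\le\eta .$$

This is (11) for $j=0$.

Suppose that $x_{j-1}$ and $V_{j-1}$ have been found. Let $y$ be the orthogonal projection of $x_{j-1}$ on $Z(\rho_{j-1},V_{j-1})$. For every $k$ fitting $V_{j-1}$, the function $y$ belongs to $X(\tau(\rho_{j-1},n_j,k))$. By (9), replacing $\rho_{j-1}$ by $\rho_j$ moves each node by at most $n_j/(Jn^2)\le2/(Jn_j)$. Lemma 2.1(a) yields

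$$\operatorname{dist}\big(x_{j-1},X(\tau(\rho_j,n_j,k))\big)\le\eta+\kappa(2/J)^{1/2}\le\frac1{2C}. \tag{12}$$

Put $U_1=V_{j-1}$, and do the following for $i=1,\dots,p$ in turn. Choose $k_i$ fitting $U_i$. By (8) and (12), there is $z_i\in X(\tau(\rho_j,n_j,k_i))$ with

$$\|z_i-x_{j-1}\|\le1/2,\qquad\|Az_i\|_\circ\le2\|Ax_{j-1}\|_\circ. \tag{13}$$

Let $e_i$ be given by Lemma 2.1(b) for $z_i$ and $U_i$. Obtain $U_{i+1}$ by applying (10) to $z_i$ and $U_i$.

Set $V_j=U_{p+1}$. Then

$$z_i-e_i\in Z(\rho_j,U_i)\subset Z(\rho_j,V_j).$$

Since $\|z_i\|\le2$, we have $\|e_i\|\le2\kappa$ and $\|e_i\|_{3U_{i+1}}\le2\kappa/p$. For $l>i$, the function $e_l$ vanishes outside $\widehat{3U_{i+1}}$, so $|\langle e_i,e_l\rangle|\le4\kappa^2/p$. It follows that

$$\Big\|\frac1p\sum_{i=1}^pe_i\Big\|^2\le\frac{8\kappa^2}{p}\le\frac{\eta^2}4 .$$

The average $\bar z=p^{-1}\sum_i z_i$ is thus within $\eta/2$ of $Z(\rho_j,V_j)$. By convexity, it satisfies both inequalities in (13), and in particular $\|\bar z\|\ge1/2$. Hence $x_j=\bar z/\|\bar z\|$ satisfies (11).

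At the last step, $\rho_J=n_J=n$, so all the $z_i$ belong to $X(\mathcal T_n)$. Therefore $x_J\in X(\mathcal T_n)$, and

$$1/\nu(\mathcal T_n)\le\|Ax_J\|_\circ\le4^J/\nu(\mathcal T_{n+1}).\qquad ∎$$

**Proof of Theorem 2.1.** Let $X$ be a finite-dimensional subspace and let $x\in\mathfrak X$. The minimizers $z\in X$ of $\|A(z-x)\|_\circ$ form a nonempty compact set. Comparison with $z=0$ shows that each satisfies $\|Az\|_\circ\le2\|Ax\|_\circ$. Let $q_X(x)$ be the distance from $x$ to this set, and put

$$C(X):=\sup\{q_X(x):\|x\|\le1\}.$$

The function $q_X$ is positively homogeneous and invariant under translation by elements of $X$. Thus $q_X(x)\le C(X)\operatorname{dist}(x,X)$, and (8) holds on $X$ for any $C\ge C(X)$.

Fix any ordered triangulation $\mathcal S$ of $\Omega$ and any $0<\varepsilon'\le1/2$. We claim that

$$\sup\big\{C\big(X(\mathcal S_m(\tau))\big):\ m\ge1,\ \tau\text{ is }\varepsilon'\text{-admissible}\big\}=\infty. \tag{14}$$

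Suppose instead that these numbers are bounded by $C$. Then Lemma 2.2 applies to every $\mathcal S_m$, with the same $J$ and $M$. Using it for $n=M,\dots,2M-1$ gives the doubling inequality

$$\nu(\mathcal S_{2mM})\le4^{JM}\nu(\mathcal S_{mM}),\qquad m\ge1 .$$

Hence $\nu(\mathcal S_N)\le KN^s$ for $N=M,2M,4M,\dots$, with $s=2JM$. Given $x$, choose $z\in X(\mathcal S_N)$ as in (8). Then

$$\|x\|\le\|z\|+\|x-z\|\le2KN^s\|Ax\|_\circ+C\operatorname{dist}(x,X(\mathcal S_N)).$$

This implies (6), so $A$ has finite order. The contradiction proves (14).

Now put $\mathcal T^0=\mathcal T$ and $\varepsilon_k=2^{-k-1}\varepsilon$. By (14), we can choose recursively

$$\mathcal T^k=(\mathcal T^{k-1})_{m_k}(\tau_k),\qquad C(X(\mathcal T^k))\ge k,$$

where $\tau_k$ is $\varepsilon_k$-admissible and has $n_k\ge2$ cells. Let $N_k=\prod_{l\le k}m_ln_l$. A product of matrices of the form $D\Pi$ is again of that form, with diagonal entries multiplied. Since $\prod_l(1\pm\varepsilon_l)\in[1-\varepsilon,1+\varepsilon]$, assertion (a) follows.

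For the additional assertion on $[0,1]$, replace $\mathcal T^{k-1}$, before each step, by a uniform partition containing its rational nodes. Then $\mathcal T^k$ consists of equal scaled copies of $\tau_k$. With $N_k$ its number of cells, both (a) and the displacement bound follow from (7).

It remains to prove (b). Write $X_k=X(\mathcal T^k)$. These spaces increase and have dense union. For each integer $l$, the set

$$G_l=\{x:\ q_{X_k}(x)\le l\text{ for all } k\}$$

is closed, because limits of minimizers are minimizers. If $G_l$ had an interior point, it would contain a closed ball of some radius $\delta>0$ centered in some $X_{k_0}$. Translation invariance and homogeneity would give $C(X_k)\le l/\delta$ for all $k\ge k_0$, which is false. By Baire's theorem, the complement of $\bigcup_lG_l$ is a dense $G_\delta$ set. This proves (b). ∎

**Example 2.1.** Let $x_\lambda(t)=\chi(t)\cos(\lambda\,\xi\cdot t)$, where $0\ne\chi\in C_c^\infty(\Omega)$ and $\xi\ne0$. As $\lambda\to\infty$, the norm $\|x_\lambda\|$ has a positive limit, while $\|x_\lambda\|_{H^1}=O(\lambda)$. If $\|Ax_\lambda\|$ decays faster than every power of $\lambda$, then (4) fails, and Theorem 2.1 applies.

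This happens whenever all functions in the range of $A^*$ are $C^\infty$ on one common nonempty open set. Take $\chi$ supported there, use the closed graph theorem, and integrate by parts. The backward heat equation, the Laplace transform of functions on a bounded interval, and the Hausdorff moment problem are of this kind.

It also happens in planar limited-angle tomography. Take $\xi$ outside the closed double cone of measured frequencies, and apply the Fourier slice theorem.

## 3. Convergence with a Weighted Residual

Finite order does not by itself make (1) converge, so some freedom in the residual norm is needed for a converse.

**Example 3.1.** On $(0,1)$, let $Ax=ax$, where $a(t)=1$ on the intervals $[2^{-k},2^{-k}+8^{-k}]$, $k\ge1$, and $a(t)=t$ elsewhere. Since $a(t)\ge t$, Hardy's inequality gives $\|\Lambda^{-1}x\|\le2\|Ax\|$. Thus $A$ has order 1.

Use step functions on the uniform mesh with $2^k$ cells. With exact data, the solution of (1) has the value $\int_Ia^2x^*/\int_Ia^2$ on a cell $I$. For $I=[2^{-k},2^{1-k}]$,

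$$\int_Ia^2\le4\cdot8^{-k},\qquad\int_Ia^4\ge8^{-k}.$$

The map from $x^*$ to the solution therefore has norm at least $2^k/4$. By the uniform boundedness principle, (1) diverges for some $x^*$.

A single weight always removes this difficulty. We construct it with Parrott's theorem (Ref. 10), which states the following. Suppose that one row and one column of a $2\times2$ matrix of Hilbert space operators are prescribed, agree in their common entry, and each have norm at most $\gamma$. Then the remaining entry can be chosen so that the whole matrix has norm at most $\gamma$.

**Theorem 3.1.** For $s>0$, the following are equivalent.

(a) $A$ has order $s$.

(b) There are bounded operators $W:\mathfrak Y\to\mathfrak X$ and $B:\mathfrak X\to\mathfrak X$ with

$$WA=\Lambda^{-s}B,\qquad\|I-B\|<1 .$$

(c) There is a bounded operator $W:\mathfrak Y\to\mathfrak X$, one-to-one on $A\mathfrak X$, with the following property. For each element type and each quasi-uniform family, there is $K$ such that the minimizer $x_h$ of $\|W(Az-b)\|$ over $z\in X(\mathcal T)$ satisfies

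$$\|x_h-x^*\|\le K\big(\operatorname{dist}(x^*,X(\mathcal T))+h^{-s}\|b-Ax^*\|\big) \tag{15}$$

for all $\mathcal T$ in the family, all $x^*\in\mathfrak X$, and all $b\in\mathfrak Y$.

**Proof.** *(a) implies (b).* For $j\ge0$, put $P_j=E_{2^j}$ and $\delta_j=2^{-js}/(2K_0)$. Let $F_j$ be the spectral projection of $(A^*A)^{1/2}$ for $[0,\delta_j]$. The $P_j$ increase, and the $F_j$ decrease. If $x=F_jx$, then (3) gives $\|x\|\le2K_0\|x-P_jx\|$. Thus

$$\|P_jF_j\|\le\gamma:=\big(1-1/(4K_0^2)\big)^{1/2}<1 .$$

We construct operators $T_j:\mathfrak X\to P_j\mathfrak X$ with

$$\|T_j\|\le\gamma,\qquad T_jF_j=P_jF_j,\qquad P_{j-1}T_j=T_{j-1}\quad(j\ge1).$$

This is the usual derivation of Arveson's distance formula (Ref. 11) from Parrott's theorem. Begin with $T_0=P_0F_0$. Given $T_{j-1}$, split the domain by $F_j$ and the range $P_j\mathfrak X$ by $P_{j-1}$. The last two conditions prescribe one column and one row of $T_j$, each of norm at most $\gamma$. They agree in their common entry, since

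$$T_{j-1}F_j=T_{j-1}F_{j-1}F_j=P_{j-1}F_j .$$

Parrott's theorem supplies $T_j$.

For each $x$, the increments $(T_j-T_{j-1})x$ are orthogonal and have bounded partial sums. Hence $T_j$ converges strongly to an operator $T$ with $\|T\|\le\gamma$ and $P_jT=T_j$. Put $B=I-T$. Then $P_jBF_j=0$, so

$$\|P_jBx\|\le2\|(I-F_j)x\|.$$

Two applications of the spectral theorem now give

$$\|\Lambda^{-s}Bx\|^2\le4^s\sum_{j\ge0}4^{-js}\|P_jBx\|^2\le K\sum_{j\ge0}\delta_j^2\|(I-F_j)x\|^2\le K\|Ax\|^2 .$$

The last step uses $\sum_{\delta_j<\sigma}\delta_j^2\le\sigma^2/(1-4^{-s})$. Thus $Ax\mapsto\Lambda^{-s}Bx$ extends to a bounded operator $W$ on $\mathfrak Y$.

*(b) implies (c).* Since $B$ is invertible, $WA$ is one-to-one. Put $\eta=(1-\|I-B\|)/4$, so that

$$\langle Bx,x\rangle\ge4\eta\|x\|^2,\qquad\|B\|\le2 . \tag{16}$$

Let $X=X(\mathcal T)$, and let $P$ be the orthogonal projection on $X$. There is $R$, independent of $\mathcal T$ in the family, such that

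$$\|\phi-P\phi\|\le\eta\|\phi\|\ \text{ if }\phi=E_{1/(Rh)}\phi,\qquad\|z-E_{R/h}z\|\le\eta\|z\|\ \text{ if } z\in X. \tag{17}$$

The first inequality follows from (5). For the second, let $0<\delta<1$, and let $\chi$ be the minimum of 1 and $(\delta h)^{-1}$ times the distance to the element boundaries. Then $\chi z\in H_0^1(\Omega)$, and elementwise polynomial estimates give

$$\|z-\chi z\|\le K\delta^{1/2}\|z\|,\qquad\|\Lambda(\chi z)\|\le K(\delta h)^{-1}\|z\| .$$

Thus $\|z-E_{R/h}z\|\le K(\delta^{1/2}+(\delta R)^{-1})\|z\|$. Choose $\delta$ small and then $R$ large.

We now follow Natterer's method (Ref. 2), which combines an inverse inequality with an approximation estimate. For $z\in X$, (16) and (17) give $\langle Bz,E_{R/h}z\rangle\ge2\eta\|z\|^2$. Therefore

$$2\eta\|z\|\le\|E_{R/h}Bz\|\le(R/h)^s\|WAz\| . \tag{18}$$

Next put $E=E_{1/(Rh)}$. For $\phi\in E\mathfrak X$, the same two formulas give $\langle EBP\phi,\phi\rangle\ge2\eta\|\phi\|^2$. We can therefore solve

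$$EBP\phi=EB(x^*-Px^*),\qquad\phi\in E\mathfrak X,\qquad\|\phi\|\le\eta^{-1}\operatorname{dist}(x^*,X).$$

The function $y=Px^*+P\phi\in X$ satisfies $EB(x^*-y)=0$. Hence

$$\|x^*-y\|\le(1+\eta^{-1})\operatorname{dist}(x^*,X),\qquad\|WA(x^*-y)\|\le2(Rh)^s\|x^*-y\| . \tag{19}$$

Finally, $WA(x_h-y)$ is the orthogonal projection of $W(b-Ay)$ on $WAX$, so

$$\|WA(x_h-y)\|\le\|WA(x^*-y)\|+\|W\|\,\|b-Ax^*\| .$$

Apply (18) to $z=x_h-y$ and use (19). This proves (15).

*(c) implies (a).* Take $b=0$, so that $x_h=0$. On the uniform refinements of a fixed triangulation, (15) becomes (6). ∎

**Corollary 3.1.** The following are equivalent. In (b) and (c), the data are exact and all sequences of meshes have $h\to0$.

(a) $A$ has finite order.

(b) For some residual norm and some element type, (2) has a bounded sequence of solutions for every $x^*$ and every nested quasi-uniform sequence of meshes.

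(c) For some Hilbertian residual norm, the solutions of (2) converge to $x^*$ for every $x^*$, every element type, and every quasi-uniform sequence of meshes.

**Proof.** Theorem 3.1 shows that (a) implies (c), with $\|y\|_\circ=\|Wy\|$. Clearly (c) implies (b). Theorem 2.1 shows that (b) implies (a). ∎

## 4. Convergence with Smaller Displacements

In Lemma 2.2, two lattices half a cell apart are made to meet by moving each a quarter of a cell. This is also the obstruction behind the sharpness of Kadec's $1/4$ theorem for exponentials; see Theorem 2 of Ref. 12. We now show that smaller displacements would not suffice in Theorem 2.1.

Kadec's theorem (Ref. 13) says the following. If $|\omega_j-j|\le\theta<1/4$ for all $j\in\mathbb Z$, and $I$ is an interval of length 1, then

$$\int_I\Big|\sum_jc_je^{-2\pi\mathrm i\omega_j\xi}\Big|^2d\xi\asymp\sum_j|c_j|^2 , \tag{20}$$

where the constants in the two-sided estimate depend only on $\theta$.

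**Theorem 4.1.** Let $A$ act on $L^2(0,1)$ by multiplying the $k$th Fourier coefficient by $\alpha_{|k|}$, where $\alpha_0\ge\alpha_1\ge\dots>0$. Let $X$ be the space of step functions on a partition with $N$ cells, whose nodes satisfy $|Nt_j-j|\le\theta<1/4$. Then the solution $x_N$ of (1), with exact data, satisfies

$$\|x_N-x^*\|\le K_\theta\operatorname{dist}(x^*,X),$$

where $K_\theta$ depends only on $\theta$.

The choice $\alpha_k=e^{-k^2}$ is the periodic backward heat equation, which does not have finite order.

**Proof.** We may use complex scalars. Put $\omega_j=Nt_j$ for $0\le j<N$, and extend by $\omega_{j+N}=\omega_j+N$. In (20), take $p$ periods of an $N$-periodic sequence $c_j$, divide by $p$, and let $p\to\infty$. Choose the endpoints of $I$ outside $N^{-1}\mathbb Z$. Fejér's theorem gives

$$\frac1N\sum_{k\in\mathcal K}\Big|\sum_{j=0}^{N-1}c_je^{-2\pi\mathrm ikt_j}\Big|^2\asymp\sum_{j=0}^{N-1}|c_j|^2 \tag{21}$$

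for every block $\mathcal K$ of $N$ consecutive integers. This discrete form of Kadec's theorem is known; compare Ref. 14.

Let the $c_j$ be the jumps of the periodic extension of $z\in X$. The inner sum in (21) is then $2\pi\mathrm ik\hat z(k)$. Hence the sums of $k^2|\hat z(k)|^2$ over any two blocks are comparable.

Take $\mathcal K=\{-N/2<k\le N/2\}$. For $l\neq0$, we have $|k|\ge|l|N/2$ on $\mathcal K+lN$, and so

$$\sum_{k\in\mathcal K+lN}|\hat z(k)|^2\le Kl^{-2}\sum_{k\in\mathcal K}|\hat z(k)|^2 .$$

Let $P$ be the Fourier projection for $\mathcal K$. Summing over $l$ gives $\|z\|\le K\|Pz\|$ on $X$. Since $X$ and the range of $P$ both have dimension $N$, there is $y\in X$ with $Py=Px^*$ and $\|y\|\le K\|x^*\|$.

Put $\alpha=\alpha_{\lfloor N/2\rfloor}$. The multipliers are at least $\alpha$ on $\mathcal K$ and at most $\alpha$ outside it. Therefore

$$\|x_N-y\|\le K\alpha^{-1}\|A(x_N-y)\|\le K\alpha^{-1}\|A(x^*-y)\|\le K\|x^*-y\| .$$

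The linear projection $x^*\mapsto x_N$ onto $X$ thus has norm bounded in terms of $\theta$, which proves the assertion. ∎

## 5. Discussion

The results give a dichotomy for linear problems. If $A$ has finite order, then discretization alone, after one fixed weighting of the data, is a regularization method. For $x^*\in H^\sigma(\Omega)$, with $0<\sigma\le r+1$, and noise level $\delta$, choosing $h\asymp\delta^{1/(s+\sigma)}$ in (15) gives the error $O(\delta^{\sigma/(s+\sigma)})$. If $A$ does not have finite order, no residual norm and no element type prevents divergence with exact data on some almost uniform meshes.

The same failure occurs for the Galerkin method when $A$ is positive and self-adjoint on $\mathfrak X$ and does not have finite order. That method is (1) for the operator $A^{1/2}$. Since $\|A^{1/2}x\|^2\le\|Ax\|\|x\|$, order $s$ for $A^{1/2}$ would imply order $2s$ for $A$. Hence Theorem 2.1 applies to $A^{1/2}$.

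One special case has a classical counterpart. When $A$ is multiplication by $a$ and step functions are used, the formula in Example 3.1 shows that stability is a reverse Hölder inequality for $a^2$ on the cells. Such an inequality, if valid on all intervals, implies that $a^2$ is a doubling weight (Ref. 15). The doubling inequality in the proof of Theorem 2.1 is an analogue of this implication for arbitrary operators.

Three limitations should be noted. First, the divergent meshes depend on $A$ and on the residual norm. Theorem 4.1 shows that they cannot always be taken exactly uniform. Second, the divergent solutions are generic in $L^2$ but need not be smooth. This is unavoidable in the present generality: multiplication by $e^{-1/t}$ on $(0,1)$ violates (4), yet its step-function approximants are weighted cell averages and converge for every $x^*\in C[0,1]$. Third, the weight in Theorem 3.1 is constructed from the spectral resolution of $A^*A$, and we make no claim about the cost of computing it.

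## References

1. SEIDMAN, T. I., *Nonconvergence Results for the Application of Least-Squares Estimation to Ill-Posed Problems*, Journal of Optimization Theory and Applications, Vol. 30, pp. 535–547, 1980.
2. NATTERER, F., *Regularisierung schlecht gestellter Probleme durch Projektionsverfahren*, Numerische Mathematik, Vol. 28, pp. 329–341, 1977.
3. NATTERER, F., *The Finite Element Method for Ill-Posed Problems*, RAIRO Analyse Numérique, Vol. 11, pp. 271–278, 1977.
4. RICHTER, G. R., *Numerical Solution of Integral Equations of the First Kind with Nonsmooth Kernels*, SIAM Journal on Numerical Analysis, Vol. 15, pp. 511–522, 1978.
5. VAINIKKO, G., and HÄMARIK, U., *Projection Methods and Self-Regularization in Ill-Posed Problems*, Soviet Mathematics (Iz. VUZ), Vol. 29, No. 10, pp. 1–20, 1985.
6. KINDERMANN, S., *Projection Methods for Ill-Posed Problems Revisited*, Computational Methods in Applied Mathematics, Vol. 16, pp. 257–276, 2016.
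7. HÄMARIK, U., KALTENBACHER, B., KANGRO, U., and RESMERITA, E., *Regularization by Discretization in Banach Spaces*, Inverse Problems, Vol. 32, Article 035004, 2016.
8. FREUDENTHAL, H., *Simplizialzerlegungen von beschränkter Flachheit*, Annals of Mathematics, Vol. 43, pp. 580–582, 1942.
9. CLÉMENT, P., *Approximation by Finite Element Functions Using Local Regularization*, RAIRO Analyse Numérique, Vol. 9, pp. 77–84, 1975.
10. PARROTT, S., *On a Quotient Norm and the Sz.-Nagy–Foiaş Lifting Theorem*, Journal of Functional Analysis, Vol. 30, pp. 311–328, 1978.
11. ARVESON, W., *Interpolation Problems in Nest Algebras*, Journal of Functional Analysis, Vol. 20, pp. 208–233, 1975.
12. ABAKUMOV, E., BELOV, Y., and MIRONOV, M., *On the Paley–Wiener Constant for Bounded Spectra*, arXiv:2612.02932, 2026.
13. KADEC, M. I., *The Exact Value of the Paley–Wiener Constant*, Soviet Mathematics Doklady, Vol. 5, pp. 559–561, 1964.
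14. MARZO, J., and SEIP, K., *The Kadets 1/4 Theorem for Polynomials*, Mathematica Scandinavica, Vol. 104, pp. 311–318, 2009.
15. COIFMAN, R. R., and FEFFERMAN, C., *Weighted Norm Inequalities for Maximal Functions and Singular Integrals*, Studia Mathematica, Vol. 51, pp. 241–250, 1974.
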